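# The Rank of Global Prototypes: A Cubic Client Threshold in Federated Prototype Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated prototype learning links heterogeneous clients through one global prototype per class, while each client classifies only a few classes. In balanced centralized training with unconstrained features, the $K$ optimal class means span $K-1$ dimensions. We ask how many dimensions the global prototypes span. We study the FedProto objective with unconstrained features and $m$ clients, each holding $n$ random classes, under square or cross-entropy loss. Full dimension has a sharp threshold at $m^*\sim cK^3$ clients, although every pair of classes shares a client after only $O(K^2\log K)$. Below the threshold, the fraction of dimensions in use is an explicit function of $m/m^*$ given by the semicircle law. It vanishes whenever $K^{1+\epsilon}\le m=o(K^3)$. For $K^{13/5}\le m=o(K^3)$, the dimension is asymptotic to $c'K^{1/10}m^{3/10}$, and the prototypes form a spectral embedding of the sampling noise in the class split.

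## 1 Introduction

Federated learning (FL) lets many clients train together while their data stay in place. When clients differ in architecture and label space, their parameters cannot be averaged. FedProto (Tan et al. 2022) averages class prototypes instead. Each client trains a private model on its own classes and pulls its class means toward the global ones. The only global object that the method learns is therefore a configuration of $K$ points.

In centralized training, the corresponding configuration is well understood: balanced class means form a regular simplex (Papyan, Han, and Donoho 2020). One might expect the same from FedProto once the classes are balanced and every pair of them meets on many clients. The convergence analysis of Tan et al. does not describe the configuration, so it does not test this expectation.

The expectation fails for a simple reason. Suppose that "cat" and "dog" happen to share slightly more clients than "cat" and "horse". More classifiers then need to separate the first pair, and its prototypes move slightly further apart. A regular simplex can absorb random relative changes of its edge lengths only up to order $K^{-1/2}$. Beyond that, the requested distances are not Euclidean, and the best compromise is flat.

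In this paper, we turn this picture into a theorem about the exact rank of every global minimizer. Our contributions are:

- We prove a sharp threshold for full rank at $m^*\sim cK^3$ clients. It holds for every prototype weight, and $c$ is explicit for the square loss.
- We find the limiting fraction of dimensions in use for all $m\ge K^{1+\epsilon}$, and the rank up to a factor $1+o(1)$ for all $m\ge K^{13/5}$.
- In the latter range we also identify the Gram matrix of the prototypes.

## 2 Related Work

### Geometry of Federated Representations

Y. Shi et al. (2023) observe dimensional collapse in heterogeneous FL and explain it through local gradient flow in linear networks. M. Shi et al. (2023) study local minority collapse with unconstrained features. For prototype methods, Zhang et al. (2024) report shrinking margins, and Wu et al. (2026) examine the cost of imposing common coordinates. Ma and Obuchi (2026) identify the limit of an averaged regression head as a Bures–Wasserstein barycenter, in a full-rank regime. To our knowledge, no earlier work determines the rank of the global prototypes or its dependence on the number of clients.

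### Neural Collapse and Co-occurrence

The unconstrained feature model is due to Mixon, Parshall, and Pi (2022) and Fang et al. (2021). Known causes of rank loss in it include class imbalance (Fang et al. 2021; Hong and Ling 2024) and depth (Súkeník, Lampert, and Mondelli 2024). Here the classes are asymptotically balanced and the heads have one layer.

The closest analogues concern contrastive learning on fixed mini-batches. Cho et al. (2023) show that a subset of the batches can miss the full-batch optimum. Lee et al. (2025) study the resulting spread of similarities. Kini et al. (2023) characterize the batchings that give orthogonal class means for nonnegative features. We obtain a threshold and a rank law for a random split.

We borrow several ideas. Embeddings that factorize co-occurrence statistics appear in Levy and Goldberg (2014), and our matrix $B$ is the modularity matrix of Newman (2006). Montanari and Sen (2016) build near-optimal points of a semidefinite program by rescaling extreme eigenvectors of a random matrix. The semicircle law for random hypergraphs is known (Mukherjee, Pal, and Talukdar 2024), and we prove only the quantitative form that we need.

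## 3 Problem Setting

### Heterogeneous Class Split

There are $K$ classes and $m$ clients. Client $i$ holds a set $S_i$ of $n\ge2$ classes, with $k$ samples of each. This is the $n$-way $k$-shot setting of Tan et al., with $n$ and $k$ equal across clients.

Call a matrix *hollow* if it is symmetric with zero diagonal. Let $A_i$ be the hollow $K\times K$ indicator matrix of the pairs in $S_i$. Then $N=\sum_iA_i$ counts co-occurrences. Let $\nu_a$ be the number of clients that hold class $a$, and put

$$p=\frac{n(n-1)}{K(K-1)},\qquad M=mp,\qquad B=N-\frac{n-1}{nm}\nu\nu^\top .$$

Thus $M$ is the average number of clients per pair of classes. We write $J=\mathbf 1\mathbf 1^\top$ and $P=I-J/K$. The Euclidean or Frobenius norm is $|\cdot|$, and the operator norm is $\|\cdot\|$.

### Prototypes with Unconstrained Features

**Representation layers.** The embeddings $\mathbf h_{iaj}\in\mathbb R^d$, for $a\in S_i$ and $j\le k$, are free variables.

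**Decision layers.** Client $i$ has a private head $\mathbf h\mapsto V_i\mathbf h+\mathbf b_i\in\mathbb R^{S_i}$.

**Prototypes.** The local prototypes are $C_i^{(a)}=\frac1k\sum_j\mathbf h_{iaj}$. The global prototypes $\bar C^{(a)}$ are the columns of $\bar C\in\mathbb R^{d\times K}$. Their *rank* $r$ is the dimension of their affine hull.

## 4 Methodology

### Optimization Objective

We sum the local FedProto losses, using squared distances and the weight decay customary in this model:

$$\sum_{i=1}^m\Bigg\{\alpha|V_i|^2+\sum_{a\in S_i}\Big[\frac1k\sum_{j}\big(\ell(V_i\mathbf h_{iaj}+\mathbf b_i,a)+\beta|\mathbf h_{iaj}|^2\big)+\lambda|C_i^{(a)}-\bar C^{(a)}|^2\Big]\Bigg\}.\tag{1}$$

Local training acts on the variables of one client. Averaging at the server is exact minimization over $\bar C$. We study the global minimizers of (1).

### Rank Analysis

**Assumption 1** (Loss). *The loss $\ell$ is cross-entropy or the square loss $\ell(v,a)=|v-\mathbf e_a|^2$.*

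**Assumption 2** (Parameters). *We have $d\ge K$, $\alpha,\beta,\lambda>0$ and $\alpha\beta<1/8$.*

**Assumption 3** (Random split). *The $S_i$ are independent uniform $n$-subsets. We let $K\to\infty$ with $m\ge K^{1+\epsilon}$, while $n,\ell,\alpha,\beta,\lambda$ and $\epsilon>0$ stay fixed.*

The bound on $\alpha\beta$ keeps weight decay from forcing the zero solution. We write "w.h.p." for "with probability tending to one".

Let $\mathcal X_K$ be the set of hollow $K\times K$ matrices $x$ with $P(I+x)P\succeq0$. By classical multidimensional scaling, $x\in\mathcal X_K$ exactly when the numbers $1-x_{ab}$, $a\ne b$, are squared distances between $K$ points in $\mathbb R^{K-1}$. Write $x[i]$ for the principal submatrix on $S_i$.

**Proposition 1** (Reduction). *Under Assumptions 1 and 2, there are constants $g,\kappa>0$ and a convex permutation-invariant function $\psi:\mathcal X_n\to[0,\infty)$, depending only on $n,\ell,\alpha,\beta,\lambda$, with the following properties.*

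*(a) The function $\psi$ is smooth near $0$, with $\psi(0)=0$ and $\nabla\psi(0)=0$. Its Hessian at $0$ is positive definite and has unit diagonal in the orthonormal basis indexed by pairs.*

*(b) For every minimizer of (1), the hollow matrix $x_{ab}=1-|\bar C^{(a)}-\bar C^{(b)}|^2/(2g)$ minimizes*

$$F(x)=\frac\kappa M\langle B,x\rangle+\Psi(x),\qquad \Psi(x)=\frac1M\sum_i\psi(x[i]),\tag{2}$$

*over $\mathcal X_K$.*

*(c) For the square loss,*

$$\kappa=\frac{n}{n^2-2n+2}\cdot\frac{2(1+a_0b_0)}{1+b_0},\qquad a_0=\frac{n\beta}{n\beta+(n-1)\lambda},\qquad b_0=3-4\sqrt{\alpha(\beta+\lambda)a_0}.\tag{3}$$

The normalized centered Gram matrix of the prototypes is $G=P\bar C^\top\bar CP/g=P(I+x)P$, and $r=\operatorname{rank}G$. Define

$$m^*=\frac{4\kappa^2K^2(K-1)}{n(n-1)},\qquad \mu(t)=\int_{-2}^2(t-u)_+\frac{\sqrt{4-u^2}}{2\pi}\,du .$$

For $\tau>0$, let $t_\tau$ solve $\mu(t_\tau)=2\sqrt\tau$. Set $\rho(\tau)=\mu'(t_\tau)$, which is the semicircle mass to the left of $t_\tau$. Since $\mu(2)=2$, we have $\rho(\tau)<1$ exactly when $\tau<1$.

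**Theorem 1** (Rank law). *Under Assumptions 1 to 3, w.h.p. every global minimizer of (1) satisfies the following.*

*(a) $r/K=\rho(m/m^*)+o(1)$. If $m\le K^{3-\epsilon}$, then $r\le K^{1-c}$ for some $c=c(\epsilon)>0$.*

*(b) If $m\ge K^{13/5}$, then $r=(1+o(1))K\rho(m/m^*)$.*

*(c) If $m\ge(1+\epsilon)m^*$, then $r=K-1$.*

Theorem 1 shows that the threshold is sharp. With $(1-\epsilon)m^*$ clients a positive fraction of the dimensions is lost, and with $(1+\epsilon)m^*$ clients none is lost. Changing the fixed weight $\lambda$ alters only the constant in front of $K^3$.

**Corollary 1** (Power law). *If in addition $K^{13/5}\le m=o(K^3)$, then w.h.p.*

$$r=(1+o(1))\,\frac2{3\pi}\Big(\frac{15\pi}2\Big)^{3/5}K\Big(\frac m{m^*}\Big)^{3/10}.$$

In this range, doubling the rank takes about ten times as many clients. To describe which directions survive, put

$$W=\frac{P(N-\mathbb EN)P}{\sqrt{KM}},\qquad \sigma=\kappa\sqrt{K/M}=\tfrac12\sqrt{m^*/m},\qquad \Omega_t=(tP-W)_+ ,$$

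where $(\cdot)_+$ is the positive part of a symmetric matrix.

**Theorem 2** (Gram matrix). *Under Assumptions 1 to 3, w.h.p. every global minimizer satisfies the following.*

*(a) If $K^{13/5}\le m=O(K^3)$ and $\tau=m/m^*$, then $|G-\sigma\Omega_{t_\tau}|=o(|G|)$.*

*(b) If $m\ge(1+\epsilon)m^*$, then $\|G-(P-\sigma W)\|=o(1)$.*

Theorem 2 says that the prototypes use the lowest eigenvectors of the centered co-occurrence matrix. Closeness of Gram matrices cannot rule out many tiny eigenvalues, so the upper bound on the rank needs a separate duality argument (Lemma 3). All proofs are in the appendix.

## 5 Discussion

We consider three consequences, for inference, communication and the design of the encoder.

### Model Inference

Suppose that a new client fits an affine head to the $K$ global prototypes and their one-hot labels. Least squares projects onto a space of dimension $r+1$, so the best mean squared error is exactly $1-(r+1)/K$. For $K^{1+\epsilon}\le m=o(K^3)$, this is asymptotically the error of a constant predictor.

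Typical pairwise distances do not reveal the loss of rank. In the range of Corollary 1, the proof gives $K^{-2}|x|^2=O(1/r)$, so almost all distances are asymptotically equal. In particular, we do not claim that the nearest-prototype rule fails.

### Communication Efficiency

The optimal global prototypes fit in $r$ dimensions, and the reduction in Appendix A.2 needs only $d\ge n-1$ for each client. Hence the optimal value of (1) is already attained with prototypes of length $\max(r,n-1)$.

### Nonnegative Embeddings

The collapse depends on embeddings being allowed either sign. A final ReLU, which many encoders have, removes it once every pair of classes has met. The next statement is the FedProto counterpart of the result of Kini et al. (2023).

**Proposition 2.** *Let Assumptions 1 and 2 hold, and restrict (1) to entrywise nonnegative embeddings. If every pair of classes shares a client, then every minimizer has $r=K-1$.*

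The hypothesis holds w.h.p. once $M\ge3\log K$. In this model, a sign constraint therefore lowers the number of clients needed for full rank from $\Theta(K^3)$ to $O(K^2\log K)$.

## 6 Numerical Values

We ran no experiments, and the numbers below only evaluate the formulas.

| $m/m^*$ | $1.2\cdot10^{-4}$ | $1.6\cdot10^{-3}$ | $0.045$ | $0.29$ | $1$ |
|---|---|---|---|---|---|
| $\rho$ | $0.09$ | $0.20$ | $0.50$ | $0.80$ | $1$ |

For the square loss with $\alpha,\beta\to0$, the second factor in (3) tends to $1/2$. The threshold is then about $K^3/2$, $3K^3/50$, $K^3/75$ and $K^3/231$ for $n=2,3,4,5$. For 62 classes and $n=3$, the formula gives about 14,000 clients.

## 7 Conclusion

We have shown that the sampling noise of a balanced random split flattens the global prototypes until the number of clients is cubic in the number of classes, and we have computed the resulting rank. The results concern global minimizers with unconstrained features and fixed $n$. They do not describe training dynamics or test error. Below $K^{13/5}$ clients we prove polynomial collapse but leave the exact exponent open.

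## Appendix A: Rank Analysis for FedProto

### A.1 Additional Notation

Let $\|X\|_\infty$ be the largest absolute entry of $X$, and let $\operatorname{off}X$ be $X$ with its diagonal set to zero. Gradients of $F$ and $\Psi$ are taken in the space of hollow matrices. Linear maps on that space carry the operator norm induced by $|\cdot|$. The constants $c,C$ and those in $\lesssim$ and $\asymp$ do not depend on $K$ or $m$. The notation $\tilde O$ hides powers of $\log K$.

Let $\mathcal N(t)$ count the eigenvalues of $W|_{\mathbf 1^\perp}$ below $t$. It is a subgradient of the convex function $t\mapsto\operatorname{tr}\Omega_t$. Put

$$s=(KM)^{-1/2},\qquad \xi=s^{1/3}+K^{-1/4},\qquad \omega=\max_{a\ne b}N_{ab}/M\ge1 .$$

Then $\sigma=\kappa Ks$, $\kappa/M=\sigma s$, $ms^2\asymp K$ and $s\lesssim K^{-\epsilon/2}$. By Chernoff bounds, w.h.p. and uniformly in $a\ne b$,

$$\nu_a=\big(1+O(s\sqrt{\log K})\big)\frac{nm}K,\qquad \omega\lesssim1+\frac{\log K}M,\qquad \frac{N_{ab}}M=1+O\Big(\sqrt{\tfrac{\log K}M}\Big)\ \text{ if }M\ge\sqrt K.\tag{4}$$

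Since $B\mathbf 1=0$ and $\mathbb EN=M(J-I)$,

$$\frac\kappa MB=\sigma W-\kappa P-\frac\kappa M\bar\nu\bar\nu^\top,\qquad \bar\nu=\sqrt{\tfrac{n-1}{nm}}\,P\nu ,\tag{5}$$

and (4) gives $|\bar\nu|^2\lesssim\log K$. For hollow $x$,

$$\frac1M\sum_i|x[i]|^2=\frac1M\sum_{a\ne b}N_{ab}x_{ab}^2\le\omega|x|^2 .\tag{6}$$

### A.2 Proof of Propositions 1 and 2

**One client.** By Jensen's inequality, we may replace each embedding by its class mean. Let $C$ and $\bar C_S$ be the $d\times n$ matrices of the client's local and global prototypes. With $\theta=\lambda/(\beta+\lambda)$ and $\gamma=\beta\theta$,

$$\beta|C|^2+\lambda|C-\bar C_S|^2=(\beta+\lambda)|C-\theta\bar C_S|^2+\gamma|\bar C_S|^2 .$$

The bias absorbs translations of $C$, so at the optimum $C$ and $\theta\bar C_S$ have the same centroid.

Let the columns of $U\in\mathbb R^{n\times(n-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. Let $\Sigma$ and $\bar\Sigma$ be the Gram matrices of $CU$ and $\bar C_SU$, and let $O=VCU$. Given $O$, the least value of $|V|^2$ is $\operatorname{tr}O\Sigma^{-1}O^\top$, with the usual closed extension to singular $\Sigma$. Given $\Sigma$, the least value of $|CU-\theta\bar C_SU|^2$ is the squared Bures distance

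$$\mathcal B(\Sigma,\bar\Sigma)=\operatorname{tr}\Sigma+\theta^2\operatorname{tr}\bar\Sigma-2\theta\operatorname{tr}(\Sigma^{1/2}\bar\Sigma\Sigma^{1/2})^{1/2},$$

which is jointly convex (Bhatia, Jain, and Lim 2019). The client's optimal cost is therefore $\gamma|\bar C_S|^2+\phi(\bar\Sigma)$, where

$$\phi(\bar\Sigma)=\min_{O,\mathbf b,\Sigma}\Big\{L(OU^\top+\mathbf b\mathbf 1^\top)+\alpha\operatorname{tr}O\Sigma^{-1}O^\top+(\beta+\lambda)\mathcal B(\Sigma,\bar\Sigma)\Big\}.\tag{7}$$

Here $L$ sums the losses of the $n$ columns. For cross-entropy we may and do impose $\mathbf 1^\top O=0$ and $\mathbf 1^\top\mathbf b=1$. For both losses, the first term then has positive definite Hessian in $(O,\mathbf b)$, and the minimum is attained by coercivity. All three terms are jointly convex, so $\phi$ is convex.

**The symmetric point.** When $\bar\Sigma=w^2I$, averaging over permutations of the classes gives a minimizer with $\Sigma=u^2I$, $O=vU$ and $\mathbf b=\mathbf 1/n$. Thus minimizing $n\gamma w^2+\phi(w^2I)$ amounts to minimizing

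$$L(vUU^\top+J/n)+(n-1)\big[\alpha v^2/u^2+(\beta+\lambda)(u-\theta w)^2\big]+n\gamma w^2$$

over $v\in\mathbb R$ and $u,w\ge0$. The derivative of the first term at $v=0$ is at most $-(n-1)$. At $u=w$ and $v=w^2/(2\alpha)$, the value is therefore at most

$$L(J/n)-\Big(\frac{n-1}{4\alpha}-n\beta\Big)w^2+O(w^4).\tag{8}$$

By Assumption 2, this is below $L(J/n)$ for small $w>0$. Every point with $v=0$ has value at least $L(J/n)$. Hence a minimizer has $v\ne0$, and so $u>0$. It also has $w>0$, because the derivative in $w$ at $0$ is negative. Set $g=w^2$.

At this point, the Hessian of the expression in (7), in all four variables, is a sum of three positive semidefinite forms. Consider a null direction. The first form forces its $O$ and $\mathbf b$ components to vanish. The second then forces its $\Sigma$ component to vanish, since $v\neq0$. The third then forces its $\bar\Sigma$ component to vanish, since $-\operatorname{tr}\bar\Sigma^{1/2}$ has positive definite Hessian. By the implicit function theorem, $\phi$ is smooth near $gI$. Its Hessian there is a Schur complement of a positive definite form, and so is positive definite.

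Symmetry and the optimality of $g$ give $\nabla\phi(gI)=-\frac{n\gamma}{n-1}I$. The map $x\mapsto U^\top xU$ is injective on hollow $n\times n$ matrices, and $\operatorname{tr}U^\top xU=-\mathbf 1^\top x\mathbf 1/n$. Hence

$$h_0\,\psi(x)=\phi(gI+gU^\top xU)-\phi(gI)-\frac{\gamma g}{n-1}\mathbf 1^\top x\mathbf 1$$

defines a function as in (a), for a unique $h_0>0$.

**Summing over clients.** The terms $\phi$ are invariant under translation of $\bar C$. The minimum over translations of $\gamma\sum_a\nu_a|\bar C^{(a)}|^2$ is $\frac{\gamma g}{nm}\sum_{a\ne b}\nu_a\nu_b(1-x_{ab})$. Up to a constant, (1) thus reduces to

$$\frac{\gamma g}{n-1}\langle B,x\rangle+h_0\sum_i\psi(x[i]).$$

Every $x\in\mathcal X_K$ is realizable because $d\ge K$. This proves (b), with $\kappa=\gamma g/((n-1)h_0)$.

**Square loss.** Minimizing (7) over $O$ and $\mathbf b$ turns its first two terms into $\alpha\operatorname{tr}(\alpha I+\Sigma)^{-1}$. By von Neumann's trace inequality, $\phi(\bar\Sigma)=\operatorname{tr}f(\bar\Sigma)$, where

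$$f(w^2)=\min_{u\ge0}\{q(u)+(\beta+\lambda)(u-\theta w)^2\},\qquad q(u)=\frac\alpha{\alpha+u^2}.$$

A unit hollow matrix $x$ supported on one pair has $|U^\top xU|^2=(n^2-2n+2)/n^2$. Therefore

$$\kappa=\frac n{n^2-2n+2}\cdot\frac{-f'(g)}{gf''(g)}.$$

The minimizing $u$ satisfies $q'(u)+2(\beta+\lambda)u=2\lambda w$, and $f'(w^2)=\lambda(\theta-u/w)$. At $w^2=g$, the equation $f'(g)=-n\gamma/(n-1)$ gives $\theta w/u=1-a_0$. It follows that $-q'(u)/(2u)=(\beta+\lambda)a_0$, then $q''(u)=2(\beta+\lambda)a_0b_0$, and then $du/dw=\theta/(1+a_0b_0)$. Hence

$$-f'(g)=\frac{\lambda u}{w}a_0,\qquad gf''(g)=\frac{\lambda u}{2w}\cdot\frac{a_0(1+b_0)}{1+a_0b_0}.$$

This proves (c). ∎

**Proof of Proposition 2.** For nonnegative local prototypes,

$$(n-1)|C|^2=n\operatorname{tr}\Sigma+\sum_{a\ne b}\langle C^{(a)},C^{(b)}\rangle\ge n\operatorname{tr}\Sigma.$$

So each client costs at least the minimum of the expression in (7) with its last term replaced by $\frac{n\beta}{n-1}\operatorname{tr}\Sigma$. By symmetry, (8) and the Hessian argument above, this minimum is attained only at $\Sigma=u^2I$, for some $u>0$. The embeddings $\mathbf h_{iaj}=\bar C^{(a)}=u\mathbf e_a$ attain the bound for all clients at once. Every minimizer therefore has $C=\bar C_S$ and $\Sigma=u^2I$ on every client. All pairwise distances equal $\sqrt2u$, so $r=K-1$. ∎

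### A.3 Key Lemmas

By permutation symmetry, $\mathbb E\Omega_t=\mu_K(t)P$ for a continuous function $\mu_K$.

**Lemma 1** (Spectrum). *(a) W.h.p., $\|W\|\le2+O(\xi\log K)$.*

*(b) For bounded $t$, $|\mu_K(t)-\mu(t)|\lesssim\xi$.*

*(c) Let $m=O(K^3)$, and let $t$ be bounded and deterministic. W.h.p., $\|\Omega_t-\mu_K(t)P\|_\infty\lesssim\sqrt s\log^2K$. In particular, $\operatorname{tr}\Omega_t=K\mu(t)+O(K\xi)$.*

*Proof.* Write $W=\sum_iW_i$, with $W_i=sP(A_i-\mathbb EA_i)P$. The $W_i$ are independent and centered, with nuclear norm $O(s)$. For deterministic complex $X$, Cauchy–Schwarz gives $\mathbb E|\langle A_i,X\rangle|^2\le n^2p|X|^2$. Hence

$$\mathbb E|\langle W_i,X\rangle|^2\lesssim\frac{|X|^2}{Km}.\tag{9}$$

Now let $X$ be symmetric, and expand

$$\mathbb E\operatorname{tr}(A_iXA_iX)=\sum_{a\ne b,\;c\ne d}\mathbb P(a,b,c,d\in S_i)\,X_{bc}X_{da}.$$

The terms with two distinct indices give $p[(\operatorname{tr}X)^2+O(K\|X\|^2)]$. Those with three have a common weight $O(p/K)$. They have the form $X_{bb}X_{da}$ or $X_{ba}X_{da}$, and each type sums to $O(K^2\|X\|^2)$. Those with four have weight $O(p/K^2)$ and absolute sum at most $K^3\|X\|^2$. Taking $X=PRP$, we obtain for every deterministic complex symmetric $R$

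$$\mathbb E\operatorname{tr}(W_iRW_iR)=\frac{(\operatorname{tr}R)^2+O(K\|R\|^2)}{Km}.\tag{10}$$

By symmetry, this implies $\mathbb EW^2=(1+O(1/K))P$.

(a) We use the sharp concentration inequality of Brailovskaya and van Handel (2024, §2.3.2). Let $W$ be a sum of independent centered symmetric $K\times K$ matrices, each of norm at most $b$. Put $\varsigma^2=\|\mathbb EW^2\|$ and $v^2=\|\operatorname{Cov}W\|$, where $\operatorname{Cov}W$ is the covariance matrix of the entries. Then, with probability $1-O(K^{-2})$,

$$\|W\|\le2\varsigma+C\big(\sqrt{v\varsigma}+v+b^{1/3}\varsigma^{2/3}+b\big)\log K .$$

In our case $\varsigma=1+O(1/K)$, $b\lesssim s$, and $v\lesssim K^{-1/2}$ by (9).

(b) Let $R$ and $R_i$ be the resolvents of $W$ and $W-W_i$ at $t+\mathrm i\eta$. The identity $|u|=\frac2\pi\int_0^\infty\frac{u^2}{u^2+\eta^2}d\eta$ gives

$$\Omega_t+t_+\frac JK=\frac{tI-W}2+\frac1\pi\int_0^\infty(I-\eta\operatorname{Im}R)\,d\eta .\tag{11}$$

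We also have

$$R=R_i-R_iW_iR_i+R_iW_iRW_iR_i .\tag{12}$$

Put $q=\operatorname{tr}R/K$, $q_i=\operatorname{tr}R_i/K$ and $\bar q=\mathbb Eq$. Then $|q-q_i|\lesssim s/(K\eta^2)$, so the Efron–Stein inequality gives $\operatorname{Var}q\lesssim1/(K\eta^4)$. Insert (12) into $1+(t+\mathrm i\eta)q=K^{-1}\sum_i\operatorname{tr}W_iR$, take expectations, and use (10). The result is

$$|1+(t+\mathrm i\eta)\bar q+\bar q^2|\lesssim s\eta^{-3}+K^{-1}(\eta^{-2}+\eta^{-4}).$$

The semicircle transform $q_{\rm sc}$ is a root of this quadratic. The left side therefore equals $|\bar q-q_{\rm sc}|\,|\bar q+q_{\rm sc}+t+\mathrm i\eta|$, which is at least $\eta|\bar q-q_{\rm sc}|$.

Now compare the expected normalized trace of (11) with the same formula for $\mu(t)$. The range $\eta\le\xi$ contributes at most $\xi$. The rest contributes $O(s\xi^{-2}+K^{-1}\xi^{-3})=O(\xi)$.

(c) In (11), the range $\eta\le\sqrt s$ contributes a matrix of norm at most $\sqrt s$. The range $\eta\ge K$ contributes a matrix between $0$ and $(W-tI)^2/K$. That matrix has norm $O(1/K)$ w.h.p., and so does its mean. Bernstein's inequality gives $\|W\|_\infty\lesssim(K^{-1/2}+s)\log K$ w.h.p., and here $K^{-1/2}\lesssim\sqrt s$.

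It remains to treat $f=\int_{\sqrt s}^K\eta\operatorname{Im}R_{ab}\,d\eta$. Define $f_i$ in the same way from $R_i$. Then $|f-f_i|\lesssim s\log K$. Condition on all clients except $i$. By (9), (12) and $\|\mathbb EW_i^2\|\lesssim1/m$, the conditional $L^2$ norm of $(R-R_i)_{ab}$ is

$$O\big(m^{-1/2}(K^{-1/2}\eta^{-2}+s\eta^{-3})\big).$$

Hence that of $f-f_i$ is $O(\sqrt{s/m}\,\log K)$. The Doob martingale of $f$ thus has increments $O(s\log K)$ and predictable variation $O(s\log^2K)$. Freedman's inequality and a union bound over $a,b$ finish the proof. ∎

**Lemma 2** (Hessian). *Let $H=\nabla^2\Psi(0)=\sum_iH_i$, with one term per client, and let $\bar H=\mathbb EH$. Then $cI\preceq\bar H\preceq CI$. For hollow $x$,*

$$|\bar Hx-x|\lesssim\|x\|,\qquad \|\bar Hx-x\|_\infty+\|P(\bar Hx-x)P\|\lesssim\|x\|/\sqrt K .$$

*If $M\ge\sqrt K$ and $\mathcal I$ is a fixed set of clients, then $\|\sum_{i\in\mathcal I}(H_i-\mathbb EH_i)\|\lesssim\sqrt{\log K/M}$, both in expectation and w.h.p.*

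*Proof.* The first claim follows by taking expectations in the identity in (6). By symmetry, $\nabla^2\psi(0)$ has entries $1$, $h_1$ and $h_2$ for equal, overlapping and disjoint pairs. Thus

$$(\bar Hx)_{ab}=x_{ab}+h_1\frac{n-2}{K-2}\sum_{c\ne a,b}(x_{ac}+x_{bc})+h_2\frac{(n-2)(n-3)}{(K-2)(K-3)}\sum_{\{c,d\}\cap\{a,b\}=\emptyset}x_{cd}.$$

Completing the sums gives $\bar Hx-x=O(1/K)\,x+\operatorname{off}(u\mathbf 1^\top+\mathbf 1u^\top)$, with $|u|\lesssim|x\mathbf 1|/K\le\|x\|/\sqrt K$. The displayed bounds follow. The last claim is the matrix Bernstein inequality in dimension $\binom K2$, since $0\preceq H_i\preceq(C/M)I$. ∎

The next lemma is deterministic. It compares a minimizer with any approximate primal–dual pair.

**Lemma 3** (Comparison). *Let $K$ be large. Let $y\in\mathcal X_K$ satisfy $\|y\|_\infty\le c$, and let $Y\succeq0$ satisfy $Y\mathbf 1=0$. Put*

$$e=\nabla F(y)-\operatorname{off}Y,\qquad \Theta=\langle Y,I+y\rangle .$$

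*Let $x$ minimize $F$, let $\Delta=x-y$, and let $Q$ project onto the range of $G$. There is a number $D$ with the following properties.*

*(a) $\displaystyle\frac cM\sum_i\min\big(|\Delta[i]|,|\Delta[i]|^2\big)\le D\le\Theta-\langle e,\Delta\rangle$.*

*(b) If $I+y\succeq0$ and $0<\vartheta\le c$, then*

$$\vartheta\langle Y,Q\rangle\lesssim\Theta+D+|e|^2/\omega+\vartheta^2r\big(\|Y\|+\omega\|I+y\|\big).$$

*(c) If $N_{ab}\ge M/2$ for all $a\ne b$ and $\Theta+|e|^2\le cK$, then $|\Delta|^2+D\lesssim\Theta+|e|^2$.*

*Proof.* Extend $\psi$ by $+\infty$ outside $\mathcal X_n$, and set

$$\psi_i(u)=\psi(y[i]+u)-\psi(y[i])-\langle\nabla\psi(y[i]),u\rangle.$$

On a ball of constant radius, $\psi_i(u)\asymp|u|^2$. By convexity, $\psi_i(u)\gtrsim\min(|u|,|u|^2)$ everywhere.

The point $0$ is strictly feasible and interior to the domain of every term, so the KKT conditions hold at $x$. They give a matrix $Z\succeq0$ with $Z\mathbf 1=0$ and $ZG=0$, and subgradients $v_i\in\partial\psi_i(\Delta[i])$, such that

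$$\operatorname{off}(Z-Y)=e+\frac1M\sum_iv_i .\tag{13}$$

Here each $v_i$ is padded with zeros. Put

$$\pi_i=\langle v_i,\Delta[i]\rangle\ge\psi_i(\Delta[i]),\qquad D=\langle Z,I+y\rangle+\frac1M\sum_i\pi_i.$$

(a) The lower bound holds because $\langle Z,I+y\rangle\ge0$. Pairing (13) with $\Delta$ gives $D+\langle Y,G\rangle=\Theta-\langle e,\Delta\rangle$, which implies the upper bound.

(b) For $|u|\le c$, the subgradient inequality gives $\langle v_i,u\rangle\le\pi_i+C|u|^2$. By (6) and (13), every hollow $X$ with sufficiently small entries therefore satisfies

$$\langle Z-Y,X\rangle\le\frac{|e|^2}\omega+\frac1M\sum_i\pi_i+C\omega|X|^2 .\tag{14}$$

Let $\tilde G=I+y$ and $\Lambda=(I+\vartheta\operatorname{diag}Q)^{1/2}$, and take

$$X=\Lambda\tilde G\Lambda-\tilde G-\vartheta Q .$$

This matrix is hollow, and $\|X\|_\infty\lesssim\vartheta$. Since $\sum_aQ_{aa}^2\le r$ and $(\tilde G^2)_{aa}\le\|\tilde G\|$, we have $|X|^2\lesssim\vartheta^2r\|\tilde G\|$.

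From $ZQ=0$ we get $\langle Z,X\rangle\ge-\langle Z,\tilde G\rangle$. From

$$\Lambda\tilde G\Lambda\preceq2\tilde G+2(\Lambda-I)\tilde G(\Lambda-I)\tag{15}$$

we get $\langle Y,X\rangle\le\Theta+\vartheta^2r\|Y\|-\vartheta\langle Y,Q\rangle$. Substituting both bounds into (14) proves (b).

(c) Choose $x'$ on the segment from $y$ to $x$ with $|x'-y|=\min(|\Delta|,\sqrt K/2)$. At most $K/4$ entries of $x'-y$ exceed $1$ in absolute value. So for each pair $a,b$ there is a third class $a'$ with $1-x'_{aa'}\le3$ and $1-x'_{ba'}\le3$. The triangle inequality gives $0\le1-x'_{ab}\le12$.

The entries of $x'-y$ are thus bounded, so $\psi_i((x'-y)[i])\gtrsim|(x'-y)[i]|^2$. Also $\langle Y,x'-y\rangle\ge-\Theta$. By convexity and (6),

$$0\ge F(x')-F(y)\ge-\Theta-|e|\,|x'-y|+c'|x'-y|^2 .$$

Hence $|x'-y|^2\lesssim\Theta+|e|^2$, which forces $x'=x$. Part (a) now bounds $D$. ∎

**Lemma 4** (Trial point). *Let $m=O(K^3)$. Let $t$ and $\delta$ be deterministic, with $t+2\asymp\delta=O(1)$ and $\xi=o(\delta^{5/2})$. Put*

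$$G_t=\frac{\Omega_t}{\mu_K(t)},\qquad \Lambda=(\operatorname{diag}G_t)^{-1/2},\qquad y=\Lambda G_t\Lambda-I,\qquad \zeta=\frac{\sqrt s\log^2K}{\delta^{5/2}}=o(1).$$

*W.h.p., $y\in\mathcal X_K$, $I+y\succeq0$, and*

$$\|y\|_\infty\lesssim\zeta,\qquad \|I+y\|\lesssim\delta^{-3/2},\qquad |y|^2\lesssim K\delta^{-3/2},\qquad |I+y-G_t|^2\lesssim\zeta^2K\delta^{-3/2}.$$

*Moreover, $\operatorname{tr}G_t\sim K$, and $\langle Y,I+y\rangle\lesssim\langle Y,G_t\rangle+\zeta^2K\|Y\|$ for every $Y\succeq0$.*

*Proof.* On bounded subsets of $(-2,\infty)$,

$$\mu(t)\asymp(t+2)^{5/2},\qquad \mu'(t)\asymp(t+2)^{3/2},\qquad \mu''(t)\lesssim(t+2)^{1/2}.\tag{16}$$

Lemma 1 gives $\mu_K(t)\asymp\delta^{5/2}$, $\|G_t-I\|_\infty\lesssim\zeta$ and $\|W\|\le2+o(\delta)$. Hence $\|\Lambda-I\|\lesssim\zeta$ and $\|G_t\|\lesssim\delta^{-3/2}$. Also $|G_t|^2\le\|G_t\|\operatorname{tr}G_t\lesssim K\delta^{-3/2}$. The displayed bounds follow. The last claim follows from (15) applied to $G_t$. ∎

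### A.4 Completing the Proof of Theorems 1 and 2

By passing to subsequences, it suffices to treat three ranges of $m$. Each event used below depends only on the split, so the conclusions hold for all minimizers at once.

#### Range I: $K^{13/5}\le m=O(K^3)$

Here $1\lesssim\sigma\lesssim K^{1/5}$ and $\omega\lesssim1$. Put $\delta=\sigma^{-2/5}$ and $r_0=K\delta^{3/2}$. Since $\mu(t_\tau)=1/\sigma$, (16) gives $t_\tau+2\asymp\delta$ and $K\rho(\tau)\asymp r_0$.

We have $\xi\asymp K^{-1/4}=o(1/\sigma)$. By Lemma 1(b) and continuity, there is $t=t_\tau+o(\delta)$ with $\mu_K(t)=1/\sigma$. Take $y$ from Lemma 4, and let $Y=\sigma(W-tP)_+$. Then $YG_t=0$, $\|Y\|\lesssim\sigma$ and $\sigma W-Y=\sigma tP-G_t$. Set

$$\Gamma=\sigma\zeta^2K\asymp\sigma^4\log^4K .$$

Because $\sigma^{22/5}\lesssim K^{22/25}$, we have $\Gamma=o(K\delta)$. Lemma 4 gives $\Theta\lesssim\Gamma$.

**The residual.** By (5),

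$$e=\operatorname{off}\Big((\sigma t-\kappa)P-\frac\kappa M\bar\nu\bar\nu^\top\Big)+(y-\operatorname{off}G_t)+(\nabla\Psi(y)-y).$$

The first term has Frobenius norm $O(\sigma)$, and Lemma 4 bounds the second. For the third, Taylor's theorem, (6) and Lemma 2 give

$$|\nabla\Psi(y)-y|\lesssim\big(\|y\|_\infty+\|H-\bar H\|\big)|y|+\|y\|\lesssim\zeta|y|+\sigma^{3/5}.$$

Thus $|e|^2\lesssim\Gamma$. By Lemma 3(c), $|\Delta|^2+D\lesssim\Gamma$. Since $G-G_t=P(\Delta+I+y-G_t)P$,

$$|G-G_t|^2\lesssim\Gamma=o(K\delta).\tag{17}$$

Lemma 3(b) with $\vartheta=\sqrt{\Gamma\delta/K}=o(\delta)$, together with $K=\sigma\delta r_0$, gives

$$\langle Y,Q\rangle=o\big(\sigma\delta(r_0+r)\big).\tag{18}$$

**The rank.** Fix a small $\chi>0$. Compare $\mathcal N(t\pm\chi\delta)$ with the difference quotients of $\operatorname{tr}\Omega$ over the adjacent intervals of length $\chi\delta$. Lemma 1(c) and (16) give

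$$\mathcal N(t\pm\chi\delta)=K\rho(\tau)+O(\chi r_0)+o(r_0).$$

The matrix $G_t$ has at least $\mathcal N(t-\chi\delta)$ eigenvalues above $\sigma\chi\delta$. The Eckart–Young theorem and (17) give

$$\mathcal N(t-\chi\delta)-r\le\frac{|G-G_t|^2}{(\sigma\chi\delta)^2}=o(r_0).$$

On $\mathbf 1^\perp$, all but $\mathcal N(t+\chi\delta)$ eigenvalues of $Y$ are at least $\sigma\chi\delta$. By (18),

$$r-\mathcal N(t+\chi\delta)\le\frac{\langle Y,Q\rangle}{\sigma\chi\delta}=o(r_0+r).$$

Letting $\chi\downarrow0$ yields $r=(1+o(1))K\rho(\tau)$.

**The Gram matrix.** The matrix $G_t-\sigma\Omega_{t_\tau}$ has rank $O(r_0)$ and operator norm $o(\sigma\delta)$. Its squared Frobenius norm is therefore $o(K^2/r_0)$. On the other hand,

$$|G_t|^2\ge\frac{(\operatorname{tr}G_t)^2}{\operatorname{rank}G_t}\gtrsim\frac{K^2}{r_0}.$$

Together with (17), this proves Theorem 2(a).

#### Range II: $K^{1+\epsilon}\le m=o(K^3)$

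In this range some pairs of classes may never meet, so we do not use Lemma 3(c). Put $\delta=(\xi+1/\sigma)^{1/4}=o(1)$, and take $y$ from Lemma 4 with $t=-2+\delta$. Then $\zeta\lesssim\delta$, and (4) gives $\omega\lesssim\sigma\delta^4$. Let

$$Y=\frac\kappa MB+\sigma(2+\delta)P .$$

By (5) and Lemma 1(a),

$$0\preceq\sigma\big(W+(2+\delta/2)P\big)\preceq Y\preceq\sigma\big(W+(2+2\delta)P\big).\tag{19}$$

Hence $\langle Y,G_t\rangle\le3\delta\sigma\operatorname{tr}G_t$. The residual is $e=\nabla\Psi(y)-\sigma(2+\delta)\operatorname{off}P$, and (6) gives $|\nabla\Psi(y)|\lesssim\omega|y|$. Using Lemma 4 and $\sigma^2=\kappa s\sigma K$, we obtain

$$\Theta+\omega|y|^2+|e|^2/\omega\lesssim\delta\sigma K .$$

**Bounding $D$.** Lemma 3(a) gives

$$D\le\Theta+\frac CM\sum_i|y[i]|\,|\Delta[i]|+\sigma(2+\delta)\big(\operatorname{tr}G-\langle P,I+y\rangle\big).\tag{20}$$

The middle term is at most $D/3+C\omega|y|^2$. To see this, use the AM–GM inequality when $|\Delta[i]|\le1$, and $\|y\|_\infty=o(1)$ otherwise. Also $\langle P,I+y\rangle\ge K-\|I+y\|\ge K-O(\delta K)$.

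To bound $\operatorname{tr}G$, consider the Laplacian $\mathsf L=(n-1)\operatorname{diag}\nu-N$. It satisfies $\mathsf L\mathbf 1=0$. By (4) and Lemma 1(a), $\mathsf L\succeq(1-\delta)KM\,P$. Using $u\le\delta+\min(u,u^2)/\delta$ for $u\ge0$, we get

$$\langle\mathsf L,G\rangle=MK(K-1)-\langle N,x\rangle\le MK^2+O(m\delta+MD/\delta).$$

Therefore $\operatorname{tr}G\le K+O(\delta K+D/(\delta K))$. Since $\sigma/(\delta K)=\kappa s/\delta=o(1)$, (20) yields $D\lesssim\delta\sigma K$.

**The rank.** Lemma 3(b) with $\vartheta=\sqrt\delta$ gives $\langle Y,Q\rangle\lesssim\sqrt\delta\,\sigma K$. Put $\chi=\delta^{1/5}$. By (19) and Lemma 1(c),

$$r\le\mathcal N(-2+\chi)+\frac{\langle Y,Q\rangle}{\sigma\chi}\le\frac{\operatorname{tr}\Omega_{-2+2\chi}}\chi+\frac{\langle Y,Q\rangle}{\sigma\chi}\lesssim\delta^{3/10}K .$$

So $r=o(K)$, which agrees with $\rho(m/m^*)\to0$. If $m\le K^{3-\epsilon}$, then $\delta$ is polynomially small, and $r\le K^{1-c}$.

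#### Range III: $m\ge(1+\epsilon)m^*$

Here $M\gtrsim K$ and $2\sigma\le(1+\epsilon)^{-1/2}$. We start from the solution of the linearized problem and take one Newton step. Put $z^j=-\frac\kappa M(A_j-\mathbb EA_j)$ and $z^{\mathcal I}=\sum_{j\in\mathcal I}z^j$. Let $z$ be the sum over all clients, so that $PzP=-\sigma W$.

For every fixed set $\mathcal I$ and every deterministic linear map $\Phi$ on hollow matrices,

$$\mathbb E\|\Phi z^{\mathcal I}\|\lesssim\|\Phi\|.\tag{21}$$

Indeed, for a unit vector $u$, the number $u^\top(\Phi z^{\mathcal I})u$ is a sum of independent centered terms of size $O(\|\Phi\|/M)$, with total variance $O(\|\Phi\|^2/M)$. Since $M\gtrsim K$, Bernstein's inequality on a $1/4$-net of $9^K$ points gives (21).

By (4) and (21), w.h.p. $\|z\|=\tilde O(1)$, $\|z\|_\infty=\tilde O(K^{-1/2})$ and $|z|=\tilde O(\sqrt K)$.

**The residual.** Let $T=\frac12\nabla^3\Psi(0)=\sum_iT_i$. By Taylor's theorem and (6),

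$$\hat e:=\nabla F(z)=e_0+(\bar H-I)z+(H-\bar H)z+T[z,z]+e_1,$$

where

$$e_0=\frac\kappa M\operatorname{off}\Big(MJ-\frac{n-1}{nm}\nu\nu^\top\Big),\qquad |e_1|\lesssim\|z\|_\infty^2|z|=o(1).$$

By (4), $\|e_0\|_\infty$ and $\|Pe_0P\|$ are $\tilde O(1/K)$. Lemma 2 and the bound $|T[z,z]|\lesssim\|z\|_\infty|z|$ now give $|\hat e|=\tilde O(1)$. From $\hat e=e_0-z+\nabla\Psi(z)$ we get $\|\hat e\|_\infty=\tilde O(K^{-1/2})$.

We claim that w.h.p. $\|P\hat eP\|=o(1)$. By Lemma 2, only the following two terms need attention:

$$(H-\bar H)z=\sum_{i,j}(H_i-\mathbb EH_i)z^j,\qquad T[z,z]=\sum_{i,j,l}T_i[z^j,z^l].$$

*Distinct indices.* We use the standard decoupling by a random partition. Assign each client independently and uniformly to one of $\mathcal I_1,\mathcal I_2,\mathcal I_3$. The two sums over distinct indices are $9$ and $27$ times the averages, over partitions, of $\Phi z^{\mathcal I_3}$, where respectively

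$$\Phi=\sum_{i\in\mathcal I_1}(H_i-\mathbb EH_i)\qquad\text{and}\qquad\Phi=\sum_{i\in\mathcal I_1}T_i[z^{\mathcal I_2},\cdot\,].$$

For a fixed partition, both maps are independent of $z^{\mathcal I_3}$. The first has expected norm $\tilde O(K^{-1/2})$ by Lemma 2. The second has norm $O(\omega\|z^{\mathcal I_2}\|_\infty)$ by (6), and Chernoff bounds give this the same expectation bound. By (21), both sums have expected operator norm $o(1)$.

*Repeated indices.* There are three cases.

1. In the first sum, the terms with $i=j$ add up to $c_1N/M^2-\bar Hz/m$, with $c_1=O(1)$. This is because $z^i$ is constant on the pairs in $S_i$. Since $\|PNP\|\lesssim M$, the projected norm is $o(1)$.

2. In the second sum, the terms with $i=j\ne l$ or $i=l\ne j$ add up to $2\sum_iT_i[z^i,z-z^i]$. Its entries are $\tilde O(K^{-3/2})$, so its Frobenius norm is $o(1)$.

3. The terms with $j=l$ add up to $\sum_jT[z^j,z^j]$. W.h.p., every triple of classes shares $O(M/K+\log K)$ clients. With (4), this gives, uniformly over pairs,
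$$\sum_jz^j_{ab}z^j_{cd}=\frac{\kappa^2}M\mathbf 1_{\{a,b\}=\{c,d\}}+\tilde O(K^{-3/2}).$$
By (4) and the symmetry of $\psi$, the sum equals $c_2(J-I)/M$ for a constant $c_2$, up to entries of size $\tilde O(K^{-3/2})$. Its projected norm is $o(1)$.

This proves the claim.

**The Newton step.** Put $u=\bar H^{-1}\hat e$ and $y=z-u$. Since $u=\hat e-(\bar H-I)u$, Lemma 2 gives

$$|u|=\tilde O(1),\qquad \|u\|_\infty=\tilde O(K^{-1/2}),\qquad \|PuP\|=o(1).$$

Thus $P(I+y)P$ is within $o(1)$ of $P-\sigma W$ in operator norm. By Lemma 1(a), $P-\sigma W\succeq cP$, so $y\in\mathcal X_K$. Moreover,

$$|\nabla F(y)|\lesssim\big(\|H-\bar H\|+\|z\|_\infty+\|y\|_\infty\big)|u|=o(1).$$

Lemma 3(c) with $Y=0$ gives $|x-y|=o(1)$. This proves Theorem 2(b) and shows that $r=K-1$.

The three ranges together prove Theorem 1. ∎

### A.5 Completing the Proof of Corollary 1

As $\delta\downarrow0$,

$$\mu'(-2+\delta)\sim\frac2{3\pi}\delta^{3/2},\qquad \mu(-2+\delta)\sim\frac4{15\pi}\delta^{5/2}.$$

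Solving $\mu(t_\tau)=2\sqrt\tau$ gives $\rho(\tau)\sim\frac2{3\pi}\big(\frac{15\pi}2\big)^{3/5}\tau^{3/10}$ as $\tau\downarrow0$. The corollary now follows from Theorem 1(b). ∎
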